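# Learning Mixtures of Gaussians: Localized Estimators and Tight Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixture of $k$ Gaussians in $\mathbb R^d$ has $\Theta(kd^2)$ parameters. The number of samples needed to learn it to total variation distance $\varepsilon$ is known to be $kd^2/\varepsilon^2$ up to polylogarithmic factors. We show that these factors cannot be removed in any dimension $d\ge2$, and we determine them when $\varepsilon$ is inverse polynomial in $k$. In that range the sample complexity is
$$\Theta\Big(\frac{k\,(d\log k+d^2\log\log k)}{\varepsilon^2}\Big).$$
The upper bound is attained by a proper learner that is agnostic with approximation factor 3. The two terms of the lower bound come from two different constructions.

We also show that mixtures from any $D$-dimensional exponential family can be learned from $O(kD(\log k+\log\log(1/\varepsilon))/\varepsilon^2)$ samples. For some families the factor $\log k$ is necessary.

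## 1 Introduction

Gaussian mixtures are among the oldest and most widely used models in statistics and machine learning. A single Gaussian in $\mathbb R^d$ can be learned from $\Theta(d^2/\varepsilon^2)$ samples [1, 8], which is its number of parameters divided by $\varepsilon^2$. Ashtiani, Ben-David, Harvey, Liaw, Mehrabian and Plan [1] showed that the same rule holds for mixtures up to a factor $\operatorname{polylog}(kd/\varepsilon)$. Their bounds leave open whether it holds up to a constant.

We show that it does not. We give upper and lower bounds that agree up to constants for a wide range of accuracies, in every dimension $d\ge 2$.

**Problem formulation.** A $k$-mixture is a density $\sum_{i=1}^kw_ig_i$, where $w$ is a probability vector and the $g_i$ are nondegenerate Gaussian densities on $\mathbb R^d$. The weights, means and covariances are otherwise unrestricted. Let $n(k,d,\varepsilon)$ be the least $n$ for which some learner, given $n$ independent samples from any $k$-mixture $P$, outputs $\hat q$ with $\mathrm{TV}(\hat q,P)\le\varepsilon$ with probability at least $2/3$.

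Our learners meet a stronger requirement. Given samples from an arbitrary distribution $P$, they output a $k$-mixture $\hat q$ with
$$\mathrm{TV}(\hat q,P)\le3\,\mathrm{OPT}+\varepsilon \tag{1}$$
with probability at least $9/10$. Here $\mathrm{OPT}$ is the distance from $P$ to the class of $k$-mixtures. As in [1], we do not restrict running time.

**Motivation.** If each sample came with the index of its component, $O(kd^2/\varepsilon^2)$ samples would suffice. The ratio of $n(k,d,\varepsilon)$ to this quantity therefore measures the statistical cost of not seeing the indices. On the line the ratio is bounded, because a difference of two $k$-mixtures changes sign $O(k)$ times [13]. Our results show that it is unbounded already in the plane.

| Components | Previous upper bound | Previous lower bound | New upper bound | New lower bound |
|---|---|---|---|---|
| Gaussians, $d\ge2$ | $d^2\operatorname{polylog}\frac{kd}\varepsilon$ [1] | $d^2$ [1] | $d\log\frac k\varepsilon+d^2\log\log\frac k\varepsilon$ | $d\log k+d^2\log\log\min(k,\frac1\varepsilon)$ |
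| Worst exponential family of dimension $D\ge6$ | $\tilde O(D/\varepsilon^2)$ [2] | $D$ [14] | $D(\log k+\log\log\frac1\varepsilon)$ | $D\log k$ |

*Table 1: Sample complexity of $k$-mixtures, in units of $k/\varepsilon^2$ and up to constants. The lower bound of [1] is quoted in the form given by their minimax rate $\Omega(\sqrt{kd^2/n})$.*

### 1.1 Contributions

**Theorem 1.1 (Main result).** *There are absolute constants $c,C>0$ such that, whenever $d\ge2$ and $\min(k,1/\varepsilon)\ge C$,*
$$n(k,d,\varepsilon)\ge\frac{ck}{\varepsilon^2}\Big(d\log k+d^2\log\log\min(k,1/\varepsilon)\Big)$$
*and*
$$n(k,d,\varepsilon)\le\frac{Ck}{\varepsilon^2}\min\Big\{d\log\frac k\varepsilon+d^2\log\log\frac k\varepsilon,\ \ d^2\Big(\log k+\log\log\frac1\varepsilon\Big)\Big\}.$$
*The upper bound holds with the guarantee (1).*

Fix $a\ge1$. Under the hypotheses of the theorem, the two bounds give
$$n(k,d,\varepsilon)=\Theta_a\big(k(d\log k+d^2\log\log k)/\varepsilon^2\big)$$
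in each of the following cases:

- $k^{-a}\le\varepsilon\le\exp(-(\log k)^{1/a})$, for every $d\ge2$;
- $\varepsilon\ge k^{-a}$ and $d\le a\log k/\log\log k$;
- $\varepsilon\ge\exp(-k^a)$ and $d\le a$.

We do not determine the exact order outside these cases. The remaining gap is $O_a(\log\log k)$ whenever $\varepsilon\ge k^{-a}$, and it is always $O(\min(d,\log k)+\log\log(1/\varepsilon))$.

**Localization.** Our first learner builds a list of Gaussians that contains a constant-accuracy approximation of each significant component. It fits a Gaussian to every set of $s$ sample points and covers a neighborhood of each fit. With $\ell=\log(k/\varepsilon)$, naming the $s$ points costs $O(s\ell)$ bits, while a larger $s$ gives a better fit. The choice $s\approx d+d^2/\ell$ brings the total to $O(d\ell+d^2\log\ell)$ bits per component.

**Polynomial approximation in the parameters.** Refining this list to accuracy $\varepsilon$ would cost a further $d^2\log(1/\varepsilon)$ bits per component. We avoid that step. Near a listed Gaussian, the density is $\varepsilon$-close to a polynomial of degree $O(\log(1/\varepsilon))$ in the parameters, and only the logarithm of this degree enters the sample size. A piecewise version of this argument handles all exponential families.

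**Lower bounds.** Both constructions hide components behind a fixed Gaussian background. In the first, each component is a slab of thickness about $1/k$. Locating a slab takes $d\log k$ bits, while a sample carries only $O(\varepsilon^2)$ bits. In the second, the components are random perturbations of the background covariance. They overlap so heavily that the fluctuations of their average have comparable $L_1$ and $L_2$ norms. The high-degree Hermite part of this average still determines most of the perturbations, which yields the iterated logarithm.

### 1.2 Other Related Work

The closest work is [1], whose learner has approximation factor 12, improvable to any constant above 9. Describing a component by a few sample points and some extra bits is their compression method. Our list follows that method, with a different balance between points and bits. Running a generic procedure on a small region found by a crude first estimate is called localization by Bassily, Smith and Thakurta [4] in private optimization, and we use the same term.

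Our second stage is the minimum distance estimate of Yatracos [17]; see also [7]. Chan et al. [5] combine it with approximation by piecewise polynomials in the observation. Our polynomials are in the parameters, which avoids exponential dependence on $d$. The two-step count of sign patterns in Section 3 follows Bartlett, Maiorov and Meir [3].

Earlier lower bounds for mixtures combine separated copies of a hard instance [1, 14], as we do in Lemma 4.1. Thin Gaussian components and nearly orthogonal Hermite expansions appear in the statistical query lower bounds of Diakonikolas, Kane and Stewart [9]. A factor $\log k$ is known to be necessary in the VC dimension of unions of $k$ halfspaces [6], though this does not give a lower bound for density estimation. For a fixed number of components with identity covariance and bounded means, rates without logarithms are due to Doss et al. [10].

### 1.3 Additional Definitions

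Logarithms are natural, and unspecified constants are absolute. For a class of sets $\mathcal A$, write $\|P-Q\|_{\mathcal A}=\sup_{A\in\mathcal A}|P(A)-Q(A)|$. We use three standard facts.

- **Uniform convergence** [7]. If $\mathcal A$ has VC dimension at most $V\geq 1$, the empirical measure $P_n$ of $O(V/\varepsilon^2)$ samples satisfies $\|P_n-P\|_{\mathcal A}\le\varepsilon$ with probability at least $19/20$.
- **Warren's bound** [11, 16]. Any $N\ge W$ real polynomials of degree at most $\Delta$ in $W$ variables realize at most $(8e\Delta N/W)^W$ sign patterns in $\{-,0,+\}^N$.
- **Hypercontractivity** [12]. A polynomial $Q$ of degree at most two in a standard Gaussian vector satisfies $\|Q\|_j\le(j-1)\|Q\|_2$ for $j\ge2$.

We also use that, for $K\ge1$, the inequality $2^N\le K(N/W)^{2W}$ implies $N=O(W+\log K)$.

Call $\mathcal A$ an *$\varepsilon$-witness class* for a class of densities $\mathcal Q$ if $\mathrm{TV}(q,q')\le\|q-q'\|_{\mathcal A}+2\varepsilon$ for all $q,q'\in\mathcal Q$. The pointwise inequality $f_+-f\mathbf 1[\tilde f>0]\le|f-\tilde f|$ shows that, for any integrable $\tilde f$,
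$$\int_{\{\tilde f>0\}}(q-q')\ \ge\ \mathrm{TV}(q,q')-\|q-q'-\tilde f\|_1. \tag{2}$$

**Lemma 1.2 (Minimum distance estimate).** *Let $\mathcal A$ be an $\varepsilon$-witness class for $\mathcal Q$, and suppose $\|P_n-P\|_{\mathcal A}\le\varepsilon$. If $\hat q\in\mathcal Q$ minimizes $\|\hat q-P_n\|_{\mathcal A}$ to within $\varepsilon$, then $\mathrm{TV}(\hat q,P)\le3\,\mathrm{TV}(q,P)+5\varepsilon$ for every $q\in\mathcal Q$.*

*Proof.* We have $\|\hat q-q\|_{\mathcal A}\le2\|q-P_n\|_{\mathcal A}+\varepsilon\le2\,\mathrm{TV}(q,P)+3\varepsilon$. Apply the witness property and the triangle inequality. ∎

### 1.4 Organization of this Paper

Sections 2 and 3 prove the two upper bounds of Theorem 1.1. Section 4 proves the lower bounds for Gaussians and for exponential families. In Sections 2 and 3 we assume $\varepsilon\le1/16$.

## 2 Localization and Optimal Learning of Gaussian Mixtures

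We parametrize Gaussians by their whitening maps. Let $\mathcal T$ be the group of lower triangular matrices $M$, with rows and columns indexed by $0,\dots,d$, that have positive diagonal and $M_{00}=1$. For $x\in\mathbb R^d$ put $\bar x=(1,x)$, and define
$$g_M(x)=(2\pi)^{-d/2}\det(M)\exp\big(-(\|M\bar x\|^2-1)/2\big).$$
If $x\sim g_M$, then $M\bar x=(1,z)$ with $z$ standard Gaussian. Every nondegenerate Gaussian equals $g_M$ for a unique $M\in\mathcal T$.

Let $\mathcal E$ be the space of lower triangular matrices with zero top row. Its dimension is $D=d(d+3)/2$. We say that $M$ is *near* $M_0$ if $M=(I+E)M_0$ for some $E\in\mathcal E$ with $\|E\|_F\le1/12$. Put $\psi(y)=y-1-\log y$ and
$$\Phi(T)=\sum_{0\le j<i\le d}T_{ij}^2+\sum_{i=1}^d\psi(T_{ii}^2).$$
For a sample $S$ of size $s$, let $C(S)\in\mathcal T$ be the Cholesky factor defined by $C(S)C(S)^\top=\frac1s\sum_{x\in S}\bar x\bar x^\top$, whenever this matrix is nonsingular.

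> **Algorithm 1: Localized minimum distance estimation**
>
> **Input:** $k,d,\varepsilon$ and samples from $P$.
>
> 1. Set $\ell=\log(k/\varepsilon)$, $s=2d+\lceil d^2/\ell\rceil$ and $L=40\ell$.
> 2. Draw $n_1=\lceil(k/\varepsilon)(2s+24\ell)\rceil$ samples.
> 3. Let $\mathcal G$ consist of $I$ and all matrices $T_0C(S)^{-1}$. Here $T_0$ ranges over the net $\mathcal N_L$ of Lemma 2.2, and $S$ ranges over the subsamples of size $s$ for which $C(S)$ is defined.
> 4. Let $\mathcal Q$ be the class of $k$-mixtures in which every component $g_M$ has $M$ near a member of $\mathcal G$.
> 5. Using fresh samples, output the minimum distance estimate over $\mathcal Q$ for the witness class of Lemma 2.5.

**Theorem 2.1 (Learning guarantee).** *Algorithm 1 uses $O(k(d\ell+d^2\log\ell)/\varepsilon^2)$ samples. With probability at least $9/10$, its output satisfies $\mathrm{TV}(\hat q,P)\le3\,\mathrm{OPT}+11\varepsilon$.*

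Rescaling $\varepsilon$ gives the first upper bound of Theorem 1.1.

### 2.1 The Localization Step

**Lemma 2.2 (Covering).** *For $L\ge1$ there is a set $\mathcal N_L\subset\mathcal T$ with $\log|\mathcal N_L|=O(dL+d^2\log(2L))$ such that every $T$ with $\Phi(T)\le L$ is near a member of $\mathcal N_L$.*

*Proof.* Let $r=1/25$ and $U=\{I+E:E\in\mathcal E,\ \|E\|_F\le r\}$. Suppose $\Phi(T)\le L$. Since $(b-1)^2\le\psi(b^2)$ for $b>0$, we have $\|T-I\|_F\le\sqrt L$. Hence $UT$ lies in the ball of radius $2\sqrt L$ around $I$ in the affine space $I+\mathcal E$.

The map $E\mapsto ET$ multiplies row $i$ of $E$ by the leading $(i+1)\times(i+1)$ block of $T$. Its determinant on $\mathcal E$ is therefore $\prod_{j=1}^dT_{jj}^{\,d-j+1}$. Since $\log(1/b)\le(\psi(b^2)+1)/2$, this determinant is at least $e^{-d(L+d)/2}$.

By comparing volumes, a family of such matrices $T$ with pairwise disjoint sets $UT$ has at most $e^{d(L+d)/2}(50\sqrt L)^D$ members. Let $\mathcal N_L$ be a maximal such family.

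For any $T$ with $\Phi(T)\le L$, there are then $T_0\in\mathcal N_L$ and $I+E,\,I+E'\in U$ with $(I+E)T=(I+E')T_0$. Thus $TT_0^{-1}-I=(I+E)^{-1}(E'-E)$. This matrix lies in $\mathcal E$ and has Frobenius norm at most $2r/(1-r)=1/12$. ∎

The next lemma shows that a small sample gives a rough fit, even when it comes from only a small piece of a Gaussian.

**Lemma 2.3 (Rough fit).** *Let $S$ consist of $s\ge2d$ independent samples from a density bounded by $Kg_M$. Then*
$$\Pr[\Phi(MC(S))>L]\le K^se^{2d^2-sL/8}.$$

*Proof.* By a change of measure and Markov's inequality, it suffices to prove $\mathbb Ee^{s\Phi(T)/8}\le e^{2d^2}$ for $T=MC(S)$ when $S$ is drawn from $g_M$.

In that case $sTT^\top$ is the Gram matrix of the all-ones vector and $d$ independent standard Gaussian vectors in $\mathbb R^s$. Gram–Schmidt orthogonalization (the Bartlett decomposition) shows that the entries of $T$ are independent, with
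$$\sqrt s\,T_{ij}\sim N(0,1)\quad(j<i),\qquad sT_{ii}^2\sim\chi^2_{s-i}\quad(i\ge1).$$
Each of the $d(d+1)/2$ entries below the diagonal contributes a factor $2/\sqrt3$ to the expectation.

For a diagonal entry, let $m=s-i\ge s/2$ and $Y\sim\chi^2_m$. The Chernoff bound gives $\Pr[\psi(Y/m)\ge u]\le2e^{-mu/2}$, and so $\mathbb Ee^{m\psi(Y/m)/4}\le3$. Moreover $\psi(Y/s)\le\psi(Y/m)+i/m$, which gives
$$s\psi(Y/s)/8\le m\psi(Y/m)/4+d/4.$$
Altogether, $\mathbb Ee^{s\Phi(T)/8}\le(2/\sqrt3)^{d(d+1)/2}(3e^{d/4})^d\le e^{2d^2}$. ∎

**Lemma 2.4 (Localization guarantee).** *We have $\log|\mathcal G|=O(d\ell+d^2\log\ell)$. With probability at least $19/20$, some $q\in\mathcal Q$ satisfies $\mathrm{TV}(q,P)\le\mathrm{OPT}+2\varepsilon$.*

*Proof.* There are at most $(en_1/s)^s=e^{O(s\ell)}$ subsamples, and $s\ell=O(d\ell+d^2)$. Together with Lemma 2.2, this bounds $|\mathcal G|$.

Fix a mixture $p=\sum_iw_ig_{M_i}$ with $\mathrm{TV}(p,P)\le\mathrm{OPT}+\varepsilon$. Let $h\le p$ be the density of the largest measure dominated by both $p$ and $P$, so that $\int h=1-\mathrm{TV}(p,P)$. Put $h_i=w_ig_{M_i}h/p$ and $a_i=\int h_i$. Call $i$ *heavy* if $a_i\ge\varepsilon/k$.

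The distribution $P$ is the sum of the $h_i$ and a nonnegative remainder. We may therefore generate each sample together with a label: with probability $a_i$ it receives label $i$ and is drawn from $h_i/a_i$.

Fix a heavy $i$. The expected number of samples with label $i$ is at least $2s+24\ell$. By the Chernoff bound, there are at least $s$ of them except with probability $e^{-3\ell}$. Conditionally on the labels, the first $s$ of them form an independent sample $S_i$ from $h_i/a_i\le e^\ell g_{M_i}$. Since $s\ell\ge d^2$, Lemma 2.3 gives $\Phi(M_iC(S_i))\le L$ except with probability
$$e^{s\ell+2d^2-5s\ell}\le e^{-2s\ell}\le e^{-3\ell}.$$
When this holds, $M_iC(S_i)$ is near some $T_0\in\mathcal N_L$, and so $M_i$ is near $T_0C(S_i)^{-1}\in\mathcal G$. The total failure probability over all heavy $i$ is at most $2ke^{-3\ell}\le1/20$.

On the success event, obtain $q\in\mathcal Q$ from $p$ by replacing each component that is not heavy with $g_I$. Both $q$ and $P$ dominate $\sum_{i\text{ heavy}}h_i$, whose mass is at least $1-\mathrm{TV}(p,P)-\varepsilon$. Hence $\mathrm{TV}(q,P)\le\mathrm{TV}(p,P)+\varepsilon$. ∎

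### 2.2 A Witness Class for the Localized Family

**Lemma 2.5 (Witness class).** *The class $\mathcal Q$ has an $\varepsilon$-witness class of VC dimension $O(k\log|\mathcal G|+kd^2\log\log(1/\varepsilon))$.*

*Proof.* Let $M\in\mathcal T$, let $E\in\mathcal E$ with $\|E\|_F\le1/12$, and put $y=M\bar x$. Then
$$g_{(I+E)M}(x)=c_E\,g_M(x)\,e^{Q_E(y)},\qquad Q_E(y)=\operatorname{tr}E-y^\top Ey-\tfrac12\|Ey\|^2,$$
where $c_E=\det(I+E)e^{-\operatorname{tr}E}\in(0,1]$.

We first bound the moments of $Q_E$ under $x\sim g_M$. The functions $y_iy_j$ for $j<i$ and $y_i^2-1$ for $i\ge1$ are orthogonal, with squared norms 1 and 2 respectively. For each row $E_i$ of $E$, we also have $\|\langle E_i,y\rangle^2\|_2\le\sqrt3\|E_i\|^2$. Hence
$$\|Q_E\|_2\le\sqrt2\|E\|_F+\tfrac{\sqrt3}2\|E\|_F^2\le\tfrac16.$$
By hypercontractivity, $\mathbb E|Q_E|^j/j!\le(e/6)^j\le2^{-j}$ for $j\ge2$.

Let $J=\lceil\log_2(1/\varepsilon)\rceil$. It follows that each $q=\sum_iw_ig_{(I+E_i)M_i}\in\mathcal Q$, with $M_i\in\mathcal G$, is within $L_1$ distance $\varepsilon$ of
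$$\tilde q(x)=\sum_{i=1}^kb_i\,g_{M_i}(x)\sum_{j=0}^J\frac{Q_{E_i}(M_i\bar x)^j}{j!},\qquad b_i=w_ic_{E_i}.$$
By (2), the sets $\{\tilde q>\tilde q'\}$ form an $\varepsilon$-witness class.

Now fix the $2k$ matrices from $\mathcal G$ that appear in $\tilde q$ and $\tilde q'$. For each $x$, the value $\tilde q(x)-\tilde q'(x)$ is a polynomial of degree at most $2J+1$ in the $W=2k(D+1)$ variables given by the $b_i$ and $E_i$ of both mixtures. If $N\ge W$ points are shattered, Warren's bound gives
$$2^N\le|\mathcal G|^{2k}\big(8e(2J+1)N/W\big)^W.$$
Therefore $N=O(k\log|\mathcal G|+W\log J)$. ∎

*Proof of Theorem 2.1.* Condition on the first $n_1$ samples. By Lemmas 2.4 and 2.5, the witness class has VC dimension at most $V=O(k(d\ell+d^2\log\ell))$, so step 5 needs $O(V/\varepsilon^2)$ samples. The number $n_1=O(k(d^2+\ell)/\varepsilon)$ is also within the stated bound. With probability at least $9/10$, Lemmas 1.2 and 2.4 give error at most $3(\mathrm{OPT}+2\varepsilon)+5\varepsilon$. ∎

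## 3 Piecewise Approximation and Mixtures of Exponential Families

A $D$-dimensional exponential family consists of densities $\exp(\langle\theta,\phi(x)\rangle-\Lambda(\theta))$ with respect to a fixed measure, where $\phi(x)\in\mathbb R^D$. Gaussians form such a family with $D=d(d+3)/2$. The next theorem therefore gives the second upper bound of Theorem 1.1.

**Theorem 3.1 (Learning guarantee for exponential families).** *The $k$-mixtures of any $D$-dimensional exponential family can be learned with the guarantee (1) from $O(kD(\log k+\log\log(1/\varepsilon))/\varepsilon^2)$ samples.*

*Proof.* By splitting components, we may assume all weights are positive. The difference of two mixtures is then
$$q-q'=\sum_{i=1}^{2k}\sigma_ie^{u_i},\qquad u_i(x)=c_i+\langle\theta_i,\phi(x)\rangle,$$
with $\sigma_i=1$ for $i\le k$ and $\sigma_i=-1$ otherwise. For fixed $x$, each $u_i(x)$ is linear in the $W=2k(D+1)$ parameters.

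Let $R=\log(2k/\varepsilon)$. The Taylor polynomial $\pi$ of the exponential of degree $\Delta=\lceil e^2R\rceil$ has error at most $e^{-R}$ on $[-R,0]$. Put $u^*=\max_iu_i$ and
$$\tilde f=e^{u^*}\sum_i\sigma_i\,\pi(u_i-u^*)\,\mathbf 1[u_i-u^*\ge-R].$$
Then $|q-q'-\tilde f|\le2ke^{-R}e^{u^*}\le\varepsilon(q+q')$ pointwise. By (2), the sets $\{\tilde f>0\}$ form an $\varepsilon$-witness class.

Consider $N\ge W$ points. The values of $u_i-u_j$ and $u_i-u_j+R$ at these points are at most $8k^2N$ affine functions of the parameters. They have at most $(64ek^2N/W)^W$ sign patterns. Each pattern fixes, at every point, a maximizing index and all the indicators. Given the pattern, the sign of $\tilde f$ at each point is thus the sign of a fixed polynomial of degree at most $\Delta$. Shattering requires
$$2^N\le(64ek^2N/W)^W(8e\Delta N/W)^W,$$
so the VC dimension is $O(W\log(k\Delta))$. Apply Lemma 1.2 and rescale $\varepsilon$. ∎

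## 4 Lower Bounds on Sample Complexity

Both lower bounds use families whose total variation and $\chi^2$ scales agree. An *$(m,\eta,H)$-packing with constant $B$* is a finite set $\mathcal F$ of at least $e^H$ Gaussian $m$-mixtures such that, for some Gaussian density $\gamma$ and some probability density $f_0$,
$$\mathrm{TV}(f,f')\ge\eta\quad\text{and}\quad\int\frac{(f-f_0)^2}{\gamma}\le B\eta^2\qquad\text{for all distinct }f,f'\in\mathcal F.$$

**Lemma 4.1 (From packings to lower bounds).** *Suppose such a packing exists in $\mathbb R^d$ with $H\ge12$. Then for all integers $r\ge1$ and all $\varepsilon\le\eta/16$,*
$$n(r(m+1),d,\varepsilon)=\Omega\big(rH/(B\varepsilon^2)\big).$$

*Proof.* Greedy selection gives a code in $\mathcal F^r$ with Hamming distance at least $r/2$ and at least $|\mathcal F|^{r/2}2^{-r}\ge e^{rH/4}$ words. Put $\lambda=8\varepsilon/\eta\le1/2$. To a word $(f_1,\dots,f_r)$ associate the density
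$$(j,x)\mapsto\tfrac1r\big((1-\lambda)\gamma(x)+\lambda f_j(x)\big)\quad\text{on }\{1,\dots,r\}\times\mathbb R^d. \tag{3}$$
Distinct words give densities at total variation distance at least $\lambda\eta/2=4\varepsilon$.

As a reference, take (3) with every $f_j$ replaced by $f_0$. The $\chi^2$ divergence of each density from the reference, and hence its KL divergence, is at most $2\lambda^2B\eta^2=128B\varepsilon^2$.

Now map $(j,x)$ to $x+jRe_1$. The images are $r(m+1)$-mixtures on $\mathbb R^d$, and the divergences do not increase. The code is finite, so for large $R$ the pairwise distances remain at least $3\varepsilon$. An $\varepsilon$-accurate learner then identifies a uniformly random word with probability at least $2/3$. Fano's inequality gives $128B\varepsilon^2n+\log2\ge rH/6$, which proves the lemma. ∎

We construct packings from random *configurations* of $m$ components, using the following principle.

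**Greedy selection.** Suppose a random configuration is *good* with probability at least $1/2$. Suppose also that it *conflicts* with any fixed good configuration with probability at most $e^{-H}/2$. Then there is a sequence of at least $e^H$ good configurations, none of which conflicts with an earlier one. Indeed, any shorter sequence can be extended, by a union bound.

### 4.1 Lower Bounds from Thin Components

**Lemma 4.2.** *For $d\ge2$ and $m$ at least an absolute constant, there is an $(m,\,1/5,\,md\log(m)/16)$-packing with an absolute constant $B$.*

*Proof.* Let $\tau=1/(256m)$. For $a=(a_0,\dots,a_{d-1})$, write $a(x)=a_0+\sum_{j=1}^{d-1}a_jx_j$. Let $g_a$ be the Gaussian under which $x_1,\dots,x_{d-1}$ are independent standard normals and $x_d=a(x)+\tau Z$, with $Z$ an independent standard normal. The slab $S_a=\{x:|x_d-a(x)|\le2\tau\}$ has $g_a(S_a)\ge0.95$.

Let $\nu$ be the law of $a$ when $a_0$ is uniform on $[-1,1]$ and, independently, $(a_1,\dots,a_{d-1})$ is uniform on the unit ball. Every ball of radius $r$ has $\nu$-measure at most $r^d$.

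A configuration consists of independent $a^1,\dots,a^m\sim\nu$. It defines the mixture $f=\frac1m\sum_ig_{a^i}$ and the set $S=\bigcup_iS_{a^i}$, and $f(S)\ge0.95$.

*The second moment.* Let $\gamma=f_0=N(0,\operatorname{diag}(1,\dots,1,4))$, and let $\varphi$ be the density of $N(0,4)$. For $a$ in the support of $\nu$, the coordinate $x_d$ under $g_a$ is normal with mean in $[-1,1]$ and variance at most 2. So $\mathbb E_{g_a}[1/\varphi(x_d)]\le C_1$ for an absolute constant $C_1$.

The conditional density of $x_d$ given the other coordinates is at most $1/\tau$ under $g_a$. Under $\bar f=\mathbb E_\nu g_a$ it is at most $1/2$, because $a_0$ is uniform. Therefore
$$\mathbb E\int\frac{(f-\gamma)^2}\gamma\le\int\frac{\bar f^2}\gamma+\frac1m\,\mathbb E_\nu\int\frac{g_a^2}\gamma\le\frac{C_1}2+256C_1. \tag{4}$$

*Separation.* We show that a new component rarely puts much mass on $S$.

**Claim 4.3.** *For every fixed $b\in\mathbb R^d$, we have $\Pr[g_b(S)>1/2]\le2m^{-d/4}$ over the choice of the configuration.*

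*Proof.* We first show that $g_b(S_a)\le8\tau/R$, where $R=\|a-b\|$. We may assume $R>8\tau$. Under $g_b$, the variable $x_d-a(x)$ is $N(\mu,\sigma^2)$ with $\mu^2+\sigma^2\ge R^2$.

- If $\sigma\ge R/2$, its density is at most $1/R$ everywhere.
- Otherwise $|\mu|\ge R/2$, so every point of $[-2\tau,2\tau]$ is at distance $w\ge R/4$ from $\mu$. The density there is at most $1/(w\sqrt{2\pi e})\le1/R$.

Integrating over $[-2\tau,2\tau]$ gives the bound.

Put $R_i=\|a^i-b\|$. The probability that some $R_i\le m^{-3/4}$ is at most $m^{1-3d/4}\le m^{-d/4}$, since $d\ge2$. The slabs with $R_i>1/2$ have total $g_b$-mass at most $16\tau m=1/16$.

For the remaining slabs, let
$$Y_i=\frac{8\tau}{R_i}\mathbf 1[m^{-3/4}<R_i\le1/2],\qquad\beta=dm^{1/4}.$$
Then $\beta Y_i\le d/32$. From $\Pr[R_i\le r]\le r^d$ we get $\mathbb E[R_i^{-1}\mathbf 1[R_i\le1/2]]\le4\cdot2^{-d}$. Hence
$$\mathbb Ee^{\beta Y_i}\le1+\beta e^{d/32}\,\mathbb EY_i\le1+32\beta\tau.$$
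By independence,
$$\Pr\Big[\sum_iY_i\ge1/4\Big]\le e^{32\beta\tau m-\beta/4}=e^{-\beta/8}\le m^{-d/4}$$
for large $m$. Outside the two exceptional events, $g_b(S)\le1/16+1/4$. ∎

Let $\mathcal B=\{b:g_b(S)>1/2\}$. Call a configuration good if $\nu(\mathcal B)\le8m^{-d/4}$ and $\int(f-\gamma)^2/\gamma$ is at most four times the right side of (4). By Claim 4.3, Fubini's theorem and Markov's inequality, a configuration is good with probability at least $1/2$.

A second configuration conflicts with a good one if more than half of its points lie in the set $\mathcal B$ of the good one. For large $m$, this has probability at most
$$2^m(8m^{-d/4})^{m/2}\le\tfrac12m^{-md/16}.$$
Without a conflict, the second mixture $f'$ has $f'(S)\le3/4$, so $\mathrm{TV}(f,f')\ge1/5$. Greedy selection completes the proof. ∎

### 4.2 Lower Bounds from Overlapping Components

**Lemma 4.4.** *Let $t$ be at least an absolute constant, let $d\ge t^4$, and put $m=\lceil e^{4t}\rceil$. There is an $(m,\,\eta,\,md^2\log(t)/30)$-packing with $\eta=\Omega(e^{-3t/2})$ and an absolute constant $B$.*

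*Proof.* All estimates below hold once $t$ is large enough.

Symmetric $d\times d$ matrices form a Euclidean space of dimension $N=d(d+1)/2$, with $\langle X,Y\rangle=\operatorname{tr}(XY)$. We use three standard facts about a uniformly random unit vector $X$ in this space (see, e.g., [15]). For a fixed unit vector $Y$, any real $\beta$ and $0<c<1$,
$$\mathbb Ee^{\beta\langle X,Y\rangle}\le e^{\beta^2/(2N)},\qquad\Pr[|\langle X,Y\rangle|\ge c]\le2(1-c^2)^{(N-1)/2}. \tag{5}$$
(The second bound holds because each of the two caps lies in a ball of radius $\sqrt{1-c^2}$.) Also, $X$ is a normalized Gaussian symmetric matrix, so $\|X\|_{\rm op}\le C_0/\sqrt d$ with probability at least $1/2$, for an absolute constant $C_0$.

Let $\nu$ be the law of $X$ conditioned on this last event. Under $\nu$, the bounds (5) hold with an extra factor of 2.

Let $\gamma=N(0,I)$. Norms and inner products of functions are taken with respect to $\gamma$. For $X$ in the support of $\nu$, put $A_X=\sqrt{2t}\,X$, and let $\rho_X$ be the density of $N(0,I+A_X)$ relative to $\gamma$. Then
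$$\|A_X\|_F^2=2t,\qquad\|A_X\|_{\rm op}\le\omega:=C_0\sqrt{2t/d}=O(t^{-3/2}).$$
A configuration consists of independent $X_1,\dots,X_m\sim\nu$. Its mixture is $F\gamma$, where $F=\frac1m\sum_i\rho_{X_i}$. Put $\bar\rho=\mathbb E_\nu\rho_X$ and $\zeta=e^{t/2}/\sqrt m$.

We show that $F$ fluctuates by $O(\zeta)$ in $L_4$, while different configurations are $\Omega(\zeta)$ apart in $L_2$.

**Claim 4.5.** $\mathbb E\|F-\bar\rho\|_4^4\le77\zeta^4$.

*Proof.* Take $Y_1,\dots,Y_4$ in the support of $\nu$. Write $A_i=A_{Y_i}$ and $W=\sum_i((I+A_i)^{-1}-I)$. Gaussian integration gives
$$\int\prod_{i=1}^4\rho_{Y_i}\,d\gamma=\det(I+W)^{-1/2}\prod_{i=1}^4\det(I+A_i)^{-1/2}.$$
For symmetric $Z$ with $\|Z\|_{\rm op}\le1/2$,
$$\log\det(I+Z)=\operatorname{tr}Z-\tfrac12\operatorname{tr}Z^2+O(\|Z\|_{\rm op}\|Z\|_F^2).$$
Moreover,
$$\operatorname{tr}W=\sum_i(\operatorname{tr}A_i^2-\operatorname{tr}A_i)+O(\omega t),\qquad\operatorname{tr}W^2=\operatorname{tr}\Big(\sum_iA_i\Big)^2+O(\omega t).$$
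The logarithm of the integral is thus $\frac12\sum_{i<j}\operatorname{tr}(A_iA_j)+O(\omega t)$. Since $\omega t=O(t^{-1/2})$,
$$\int\prod_{i=1}^4\rho_{Y_i}\,d\gamma\le\exp\Big(1+t\sum_{i<j}\langle Y_i,Y_j\rangle\Big).$$
In particular $\int\rho_X^4\,d\gamma\le e^{6t+1}$. For independent $X,Y\sim\nu$, (5) gives
$$\mathbb E\int\rho_X^2\rho_Y^2\,d\gamma\le2e^{2t+1}e^{8t^2/N}\le4e^{2t+1}.$$
At each point of $\mathbb R^d$, $m(F-\bar\rho)$ is a sum of $m$ independent centered variables. Its fourth moment is at most $16m\,\mathbb E\rho_X^4+3m^2(\mathbb E\rho_X^2)^2$. Integrating and using $m\ge e^{4t}$ gives $m^4\,\mathbb E\|F-\bar\rho\|_4^4\le28e\,m^2e^{2t}$. ∎

The functions $\rho_X$ are too correlated to separate sums of $m$ of them directly. We remove most of the correlation by discarding low degrees. Let $\Pi$ be the orthogonal projection onto the Hermite polynomials of degree at least $t$. Put $K(X,Y)=\langle\Pi\rho_X,\Pi\rho_Y\rangle$ and $\alpha=e^{-10}$.

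**Claim 4.6.** *For $X,Y$ in the support of $\nu$:*

1. $K(X,X)\ge e^t/2$;
2. $|K(X,Y)|\le e^{t|\langle X,Y\rangle|+1}$;
3. *if $|\langle X,Y\rangle|\le\alpha$, then $|K(X,Y)|\le e^{1-4t}\le2e/m$.*

*Proof.* The function $\rho_X$ is even, so only even degrees occur in its expansion. Let $\kappa_j$ be the inner product of the degree-$2j$ parts of $\rho_X$ and $\rho_Y$.

For $z\in[0,1]$, the Ornstein–Uhlenbeck operator with correlation $\sqrt z$ multiplies the degree-$2j$ part by $z^j$. It also sends the relative density of $N(0,I+A)$ to that of $N(0,I+zA)$. Gaussian integration therefore gives
$$\sum_j\kappa_jz^j=\det(I-zA_XA_Y)^{-1/2}=\exp\Big(zt\langle X,Y\rangle+\sum_{l\ge2}\frac{z^l\operatorname{tr}\big((A_XA_Y)^l\big)}{2l}\Big).$$

When $X=Y$, all the traces are nonnegative, so $\kappa_j\ge t^j/j!$. Part 1 follows from Chebyshev's inequality for a Poisson variable of mean $t$.

In general $|\operatorname{tr}((A_XA_Y)^l)|\le2t\omega^{2l-2}$. For $1\le R\le1/\alpha$, the terms with $l\ge2$ at $z=R$ have absolute sum at most $R^2\omega^2t\le1$. Replacing each coefficient in the exponent by its absolute value, we obtain
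$$|K(X,Y)|\le\sum_{j\ge t/2}|\kappa_j|\le R^{-t/2}\exp\big(Rt|\langle X,Y\rangle|+1\big).$$
Take $R=1$ for part 2 and $R=1/\alpha$ for part 3. ∎

*Good configurations.* Call a configuration good if $\|F-\bar\rho\|_4\le5\zeta$ and $|\langle X_i,X_j\rangle|\le\alpha^2/2$ for all $i\ne j$. The first condition fails with probability at most $1/4$ by Claim 4.5. The second fails with probability at most $1/4$ by (5), because $\log m=O(t)$ and $N\ge t^8/2$. By Claim 4.6, a good configuration satisfies
$$\sum_{j\ne i}|K(X_i,X_j)|\le2e\le e^t/8\qquad\text{for every }i. \tag{6}$$

Fix a good configuration and a point $Y$ in the support of $\nu$. Suppose $h$ indices satisfy $|\langle Y,X_j\rangle|>\alpha$. Summing these $X_j$ with suitable signs gives $h^2\alpha^2\le h+h^2\alpha^2/2$, so $h\le2/\alpha^2$.

Call $Y$ *fresh* if $|\langle Y,X_j\rangle|\le1-t^{-1/2}$ for all $j$. For fresh $Y$, Claim 4.6 gives
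$$\sum_j|K(Y,X_j)|\le2\alpha^{-2}e^{t-\sqrt t+1}+2e\le e^t/8. \tag{7}$$
By (5), a random $Y\sim\nu$ fails to be fresh with probability at most $4m(2/\sqrt t)^{d^2/4}\le t^{-d^2/10}$.

A second configuration conflicts with the first if more than half of its points are not fresh. This has probability at most $2^mt^{-md^2/20}\le\frac12t^{-md^2/30}$.

*Separation.* Suppose the second configuration $Y_1,\dots,Y_m$ is good and does not conflict with the first. Let $F'$ be its average and $\mathcal I$ its set of fresh indices, so $|\mathcal I|\ge m/2$. Put $v=\sum_{i\in\mathcal I}\Pi\rho_{Y_i}$. Claim 4.6, (6) and (7) give
$$\langle v,m(F'-F)\rangle\ge|\mathcal I|e^t\big(\tfrac12-\tfrac18-\tfrac18\big),\qquad\|v\|_2^2\le3|\mathcal I|e^t.$$
By Cauchy–Schwarz, $\|F'-F\|_2\ge\zeta/10$. Since $\|F'-F\|_4\le10\zeta$, Hölder's inequality gives
$$\|F'-F\|_1\ge\frac{\|F'-F\|_2^3}{\|F'-F\|_4^2}\ge10^{-5}\zeta.$$

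Greedy selection now yields the required number of mixtures at pairwise distance at least $\eta=10^{-5}\zeta/2$. With $f_0=\bar\rho\gamma$, each of them satisfies
$$\int\frac{(F\gamma-f_0)^2}{\gamma}=\|F-\bar\rho\|_2^2\le25\zeta^2=10^{12}\eta^2.\qquad∎$$

### 4.3 Combining the Constructions

**Theorem 4.7 (Lower bound for Gaussian mixtures).** *If $d\ge2$ and $\min(k,1/\varepsilon)$ is at least an absolute constant, then*
$$n(k,d,\varepsilon)=\Omega\Big(\frac k{\varepsilon^2}\big(d\log k+d^2\log\log\min(k,1/\varepsilon)\big)\Big).$$

*Proof.* Lemmas 4.1 and 4.2, with $m=k-1$ and $r=1$, give the bound $\Omega(kd\log(k)/\varepsilon^2)$.

Let $u=\log\min(k,1/\varepsilon)$. If $d<\sqrt u$, then $d^2\log u\le du\le d\log k$, and the first bound suffices.

Otherwise apply Lemma 4.4 with $t=u^{1/8}$, which satisfies $d\ge t^4$. For large $u$ we have $m+1\le e^u\le k$ and $\varepsilon\le e^{-u}\le\eta/16$. Lemma 4.1 with $r=\lfloor k/(m+1)\rfloor\ge k/(4m)$ gives the bound $\Omega(kd^2\log(u)/\varepsilon^2)$. The larger of the two bounds is at least half their sum. ∎

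Theorems 2.1, 3.1 and 4.7 together prove Theorem 1.1. Finally, Theorem 3.1 is tight in the worst case over families whenever $\varepsilon\ge\exp(-k^{O(1)})$.

**Theorem 4.8 (Lower bound for exponential families).** *For every $D\ge6$ there is an exponential family of dimension at most $D$ whose $k$-mixtures require $\Omega(kD\log(k)/\varepsilon^2)$ samples, whenever $\min(k,1/\varepsilon)$ is at least an absolute constant.*

*Proof.* Let $r=\lfloor D/6\rfloor$. On $\{1,\dots,r\}\times\mathbb R^2$, take as sufficient statistics the indicator of each block multiplied by each of the six monomials of degree at most two. This family contains every distribution that picks a uniformly random block and then draws from a Gaussian depending on that block.

Use the packing of Lemma 4.2 with $d=2$ and $m=k-1$. All its members have equal weights, so each density (3) is a $k$-mixture from this family. Applying Fano's inequality to these densities, as in Lemma 4.1, gives the bound $\Omega(rm\log(m)/\varepsilon^2)$. ∎

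## References

[1] H. Ashtiani, S. Ben-David, N. Harvey, C. Liaw, A. Mehrabian and Y. Plan. Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. *J. ACM*, 2020. arXiv:1710.05209.

[2] H. Ashtiani, S. Ben-David and A. Mehrabian. Sample-efficient learning of mixtures. *AAAI*, 2018. arXiv:1706.01596.

[3] P. Bartlett, V. Maiorov and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 1998.

[4] R. Bassily, A. Smith and A. Thakurta. Differentially private empirical risk minimization: Efficient algorithms and tight error bounds. arXiv:1405.7085, 2014.

[5] S. Chan, I. Diakonikolas, R. Servedio and X. Sun. Efficient density estimation via piecewise polynomial approximation. *STOC*, 2014.

[6] M. Csikós, N. Mustafa and A. Kupavskii. Tight lower bounds on the VC-dimension of geometric set systems. *JMLR*, 2019.

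[7] L. Devroye and G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.

[8] L. Devroye, A. Mehrabian and T. Reddad. The minimax learning rates of normal and Ising undirected graphical models. *Electronic Journal of Statistics*, 2020.

[9] I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

[10] N. Doss, Y. Wu, P. Yang and H. Zhou. Optimal estimation of high-dimensional Gaussian location mixtures. *Annals of Statistics*, 2023.

[11] P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

[12] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[13] A. Kalai, A. Moitra and G. Valiant. Efficiently learning mixtures of two Gaussians. *STOC*, 2010.

[14] A. T. Suresh, A. Orlitsky, J. Acharya and A. Jafarpour. Near-optimal-sample estimators for spherical Gaussian mixtures. *NIPS*, 2014.

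[15] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[16] H. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*, 1968.

[17] Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 1985.
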